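# Optimal Rates for Testing the Bradley-Terry-Luce Model on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to test whether pairwise comparisons among $n$ agents follow a Bradley-Terry-Luce (BTL) model, given $k$ comparisons in each direction on each of the $m$ edges of an observation graph. Makur and Singh bounded the squared critical threshold of this problem by $O(1/(nk))$ and proved that this is tight for complete graphs. We show that, under their assumptions, the correct order is $\sqrt m/(n^2k)$. On expanders of degree $d$, this is smaller by a factor of order $\sqrt{n/d}$. When the comparison probabilities are bounded away from $0$ and $1$, their requirement $d\ge(\log n)^4$ can also be dropped: it suffices that $k\ge2$ and that $kd$ exceeds a constant. For such probabilities, the same rate holds on every connected graph once $k\ge C\log n$. When separation is measured in log-odds, the cycle shows that this logarithm is necessary.

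**Index Terms:** Bradley-Terry-Luce model, minimax testing, sparse graphs, conditional inference.

## I. Introduction

Pairwise comparison datasets are usually sparse. A team meets few of its possible opponents, and a survey covers few pairs of products. Such data are commonly analyzed with the BTL model, in which agent $j$ beats agent $i$ with probability $\alpha_j/(\alpha_i+\alpha_j)$ for unknown positive scores $\alpha_1,\dots,\alpha_n$. This paper determines how small a departure from the model can be detected from sparse data.

The obstacle is the unknown scores. Estimating them adds a bias of order $n/k$ to a sum of squared residuals, while the fluctuations of that sum are only of order $\sqrt m/k$. These orders agree on dense graphs. On sparse graphs the bias dominates, and an optimal test must remove almost all of it, even when $k=2$.

### A. Related Literature

Makur and Singh [1] formulated the minimax problem and its critical threshold $\varepsilon_{\mathsf c}$. Their main result [1, Theorem 2] is $\varepsilon_{\mathsf c}^2=O(1/(nk))$. It assumes edge expansion, a bounded principal ratio, and maximum degree at least $(\log n)^4$. They matched this bound on complete graphs and left lower bounds for other graphs open.

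Their later paper [2] obtains the same upper bound for generalized Thurstone models on arbitrary graphs, assuming bounded scores and probabilities. It also gives lower bounds from cycle decompositions, following Seshadri and Ugander [3]. To our knowledge these are the best previous bounds, and they leave a polynomial gap on sparse graphs. Singh and Davidov [4] test lack of fit for cardinal comparisons, where the null model is linear. Georgakopoulos and Tyros [5] test the BTL property using exact queries to the probabilities.

Our proofs use several known ideas. The first test applies the power iteration of rank centrality [6] with fresh data at each step; Markov chains driven by fresh comparisons also appear in [7]. The second test conditions on the numbers of wins, a classical way to eliminate nuisance parameters [8]. Our contribution there is the power analysis. It draws on the variance drop lemma [9], expander pruning [10], and second moments of random paths [11], [12]. The third test combines the Hodge decomposition of [13] with polynomial approximation, and its lower bound uses moment matching, both as in [14].

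### B. Main Contributions

1. Under the hypotheses of [1, Theorem 2], we prove $\varepsilon_{\mathsf c}^2=O(\sqrt m/(n^2k))$ (Theorem 1(a)).
2. Under the dynamic range assumption of [1], [2], we extend this to expanders of bounded degree with a bounded number of comparisons per pair (Theorem 1(b)).
3. Under dynamic range alone, we prove $\varepsilon_{\mathsf c}^2=O\big((\sqrt m+ne^{-ck})/(n^2k)\big)$ on every connected graph (Theorem 2).
4. We show that the first term is necessary on every connected graph, and that the second cannot be removed in general (Theorems 3 and 4).

The table gives the resulting orders of $k\varepsilon_{\mathsf c}^2$. The separation distance of [2] differs somewhat from ours, as explained in Section III-A.

| Graph | Lower bound [2] | Upper bound [2] | This paper (tight) |
|---|---|---|---|
| $d$-regular expander, $kd\ge C$ | $n^{-2}$ | $n^{-1}$ | $\sqrt d\,n^{-3/2}$ |
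| Toroidal grid, $k\ge C\log n$ | $n^{-7/4}$ | $n^{-1}$ | $n^{-3/2}$ |
| Cycle, $k\ge C\log n$ | $n^{-2}$ | $n^{-1}$ | $n^{-3/2}$ |

### C. Outline

Section II defines the problem and Section III states the results. Sections IV to VI contain the proofs. A Poincaré inequality needed for Theorem 1(b) is proved in the Appendix.

### D. Notational Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $e_v$ for a standard basis vector. The edge boundary of a vertex set $\mathcal S$ is $\partial\mathcal S$. The divergence between two Bernoulli laws is $\mathrm{kl}(p\|q)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters of the assumptions in force.

## II. Formal Setup and Goal

We use the model of [1]. Let $\mathcal G$ be a connected simple graph on $[n]$, $n\ge2$, with $m$ edges. Let $\mathcal E$ be the set of its $2m$ ordered adjacent pairs. Let $d$ be the maximum degree plus one; this is $d_{\max}$ in [1], where loops are counted. Put $\tilde\phi(\mathcal G)=\min_{0<|\mathcal S|\le n/2}|\partial\mathcal S|/|\mathcal S|$.

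A *pairwise comparison model* is a vector $P=(p_{ij})\in(0,1)^{\mathcal E}$. For each $(i,j)\in\mathcal E$ we observe $k$ games "$i$ vs. $j$", each won by $j$ with probability $p_{ij}$. All games are independent. We call $P$ *skew-symmetric* if $p_{ij}+p_{ji}=1$ on $\mathcal E$. Define
$$w_{ij}=\log\frac{p_{ij}}{1-p_{ij}},\qquad(\nabla\theta)_{ij}=\theta_j-\theta_i,\qquad(Mx)_{ij}=(x_i+x_j)p_{ij}-x_j .$$
Then $P$ is BTL exactly when $w=\nabla\theta$ for some $\theta\in\mathbb R^n$.

The *canonical Markov matrix* $S$ has $S_{ij}=p_{ij}/(2d)$ on $\mathcal E$, zeros elsewhere off the diagonal, and row sums one. Let $\pi$ be its stationary distribution and put $\alpha=n\pi$.

### A. Main Goal

We use two separation distances:
$$D(P)=\frac{\|M\pi\|}{\|\pi\|_\infty},\qquad\Lambda(P)=\min_\theta\|w-\nabla\theta\| .$$
The first is the distance of [1]. Given a class of models and a distance, we test within that class
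$$H_0:\ P\text{ is BTL}\qquad\text{against}\qquad H_1:\ \text{the distance is at least }n\epsilon .$$
The *risk* of a test is the sum of its worst type I and worst type II error probabilities. The *critical threshold* $\varepsilon_{\mathsf c}$ is the infimum of those $\epsilon$ for which the minimax risk is at most $1/2$.

### B. Expansion, Principal Ratio, and Dynamic Range

Fix $\xi\in(0,1]$, $h\ge1$ and $\delta\in(0,1/4]$. The following assumptions are from [1], with the last one reparametrized.

**Assumption 1 (Edge Expansion).** For all $\mathcal S\subseteq[n]$, $\sum_{i\in\mathcal S,j\notin\mathcal S}\pi_iS_{ij}\ge\xi\min\{\pi(\mathcal S),1-\pi(\mathcal S)\}$.

**Assumption 2 (Bounded Principal Ratio).** $\max_i\pi_i\le h\min_i\pi_i$.

**Assumption 3 (Dynamic Range).** $\delta\le p_{ij}\le1-\delta$ on $\mathcal E$.

## III. Main Results and Discussion

### A. Separation Distances and Decision Rule

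**Proposition 1 (Comparison of Distances).** *Every model satisfies $D(P)\le3\Lambda(P)$ and $\inf_{Q\text{ BTL}}\|P-Q\|\le\Lambda(P)/4$.*

An upper bound on $\varepsilon_{\mathsf c}$ for $\Lambda$ therefore also holds for $D$ and for the Frobenius distance to the BTL class.

In [2], separation is the Frobenius distance to BTL models whose log-scores lie in a fixed box. Under Assumption 3 that distance is at least $c\Lambda$, with $c$ depending on the box, so Theorem 3 below applies to it. The two distances are equivalent when a minimizing $\theta$ lies in the box. Unlike [2], we do not count BTL models with large scores as alternatives.

All our tests threshold an inner product of two residual vectors.

**Proposition 2 (Decision Rule).** *Suppose that, given an auxiliary random variable, the statistics $X,X'$ are i.i.d. with mean $\mu$ and covariance $\Sigma$. Let $\tau>0$. Suppose that for each model, with probability at least $0.9$ over the auxiliary variable,*
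$$\|\mu\|^2+\|\Sigma\|_{\mathrm F}\le\tau\ \text{ under }H_0,\qquad\|\mu\|^2\ge100\max\{\tau,\|\Sigma\|_{\mathrm F}\}\ \text{ under }H_1 .$$
*Then the test that rejects when $\langle X,X'\rangle>10\tau$ has risk below $1/2$.*

### B. Upper Bounds on Critical Threshold

**Theorem 1 (Upper Bound for Expanders).** *Consider the models satisfying Assumptions 1 and 2, with distance $D$. Suppose that either*

*(a) $kd\ge(\log n)^4$, or*

*(b) the models also satisfy Assumption 3.*

*There are constants $b_0,C$ such that, whenever $k\ge2$ and $kd\ge b_0$,*
$$\varepsilon_{\mathsf c}^2\le\frac{C\sqrt m}{n^2k}.$$

For large $n$, the hypotheses of [1, Theorem 2] imply those of part (a). Part (b) has no condition involving $n$.

**Theorem 2 (Upper Bound for All Graphs).** *Consider the models satisfying Assumption 3, with distance $\Lambda$ or $D$. For every connected graph and every $k\ge3$,*
$$\varepsilon_{\mathsf c}^2\le C\,\frac{\sqrt m+ne^{-ck}}{n^2k}.$$
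*For skew-symmetric models, $m$ can be replaced by the cycle rank $m-n+1$.*

### C. Lower Bounds on Critical Threshold

**Theorem 3 (Lower Bound for All Graphs).** *Consider the models satisfying any subset of Assumptions 1–3, with distance $D$ or $\Lambda$. If Assumption 1 is imposed, suppose $\xi\le\tilde\phi(\mathcal G)/(8d)$. For every $k\ge1$,*
$$\varepsilon_{\mathsf c}^2\ge\frac{c\sqrt m}{n^2k},$$
*where $c$ is absolute. For skew-symmetric models, the bound holds with $m-n+1$ in place of $m$.*

The condition on $\xi$ ensures that the class contains the perturbations of the fair-coin model used in the proof. Thus Theorem 1 is rate-optimal, and so is Theorem 2 when $k\ge C\log n$.

**Theorem 4 (Lower Bound for the Cycle).** *Let $\mathcal G$ be the $n$-cycle. For the models satisfying Assumption 3, with distance $\Lambda$, and every $k\ge1$, we have $\varepsilon_{\mathsf c}^2\ge e^{-Ck}/n$, where $C$ is absolute. This remains true for skew-symmetric models.*

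On the cycle, the rate $\sqrt m/(n^2k)$ therefore fails by a power of $n$ when $k\le c\log n$.

## IV. Proofs for Problem Formulation

### A. Proof of Proposition 1

Define the stationary current $J_{ij}=\alpha_ip_{ij}-\alpha_jp_{ji}$. By stationarity, $\langle J,\nabla\theta\rangle=0$ for all $\theta$. Direct expansion gives
$$(M\alpha)_{ij}=J_{ij}+\alpha_j(p_{ij}+p_{ji}-1),\qquad J_{ij}=\frac{\alpha_i(M\alpha)_{ij}-\alpha_j(M\alpha)_{ji}}{\alpha_i+\alpha_j}.\tag{1}$$

Let $\theta$ attain $\Lambda$, and let $Q$ have log-odds $\nabla\theta$. The logistic function is $\frac14$-Lipschitz, so $\|P-Q\|\le\Lambda/4$. Its logarithm is $1$-Lipschitz, so the vector $z_{ij}=\log(p_{ij}/p_{ji})$ satisfies $\|z-\nabla\theta\|\le2\Lambda$.

Apply $(a-a')^2\le\max\{a,a'\}(a-a')\log(a/a')$ to $a=\alpha_ip_{ij}$ and $a'=\alpha_jp_{ji}$. This gives
$$\|J\|^2\le\|\alpha\|_\infty\langle J,z-\nabla\log\alpha\rangle=\|\alpha\|_\infty\langle J,z-\nabla\theta\rangle\le2\|\alpha\|_\infty\|J\|\Lambda .$$
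The first identity in (1) now yields $D\le2\Lambda+\Lambda/2$. ∎

### B. Proof of Proposition 2

Conditionally, $T=\langle X,X'\rangle$ has mean $\|\mu\|^2$ and variance $2\mu^{\mathrm T}\Sigma\mu+\|\Sigma\|_{\mathrm F}^2$. On the stated event under $H_0$, we have $\mathbb ET^2\le\tau^2$, so the error probability is at most $0.01$. On the stated event under $H_1$, Chebyshev's inequality bounds it by $0.0201/0.81$. The risk is therefore at most $0.24$. ∎

## V. Proofs of Upper Bounds

### A. Preliminaries

For Theorem 1, put $\kappa=\lfloor k/2\rfloor$ and $b=\kappa d$. Form two disjoint halves of the data, each with $\kappa$ games per ordered pair. We describe $X$ on the first half. The statistic $X'$ is the same function of the second half.

A game $g$ on $(i,j)$ has outcome $Z_g=1$ if $j$ wins and $Z_g=0$ otherwise. For $z\in\mathbb R^{\mathcal E}$ we write $z_g=z_{ij}$. A *fixture* consists of the $l$th game on $(i,j)$ and the $l$th game on $(j,i)$. Each vertex meets at most $b$ fixtures.

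The symbol $o(1)$ denotes a quantity that tends to zero as $b\to\infty$, uniformly in $n$, $\mathcal G$ and $P$. We always take $b$ sufficiently large.

Assumption 2 gives $1/h\le\alpha_i\le h$. Also $\|M\alpha\|\ge D$, and $\|M\|\le\sqrt{2d}$ because $(Mx)_{ij}^2\le x_i^2+x_j^2$. We use three published results.

**(F1)** [1, Lemma 4]. Under Assumption 1, if the entries of a row vector $z$ sum to zero, then $\|zS\|_{1/\pi}\le(1-\xi^2/4)\|z\|_{1/\pi}$. Here $\|z\|_{1/\pi}^2=\sum_iz_i^2/\pi_i$.

**(F2)** Matrix Bernstein [15]. Let $Y_f$ be independent centered $n\times n$ matrices with $\|Y_f\|\le R$. If $\sum\mathbb EY_fY_f^{\mathrm T}$ and $\sum\mathbb EY_f^{\mathrm T}Y_f$ have norms at most $v$, then $\mathbb P(\|\sum Y_f\|\ge t)\le2n\exp(-t^2/(2v+2Rt/3))$.

**(F3)** [16, Corollary 1.5]. If $\sum_fz_fz_f^{\mathrm T}=I$ and $\|z_f\|^2\le\eta$ for all $f$, the indices can be split into two parts, each satisfying $\|\sum z_fz_f^{\mathrm T}\|\le(1/\sqrt2+\sqrt\eta)^2$.

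### B. Proof of Theorem 1(a)

The residual $M\alpha$ is linear in $\alpha$. It therefore suffices to estimate $\alpha$ with negligible bias, using games independent of those that estimate $M$.

**The statistic.** Let $\lambda=1-\xi^2/8$, and let $L$ be the least integer with $\lambda^L\le(nk)^{-2}$. Then $L\to\infty$ as $b\to\infty$, and hypothesis (a) gives $L^4\le Cb$.

Label the fixtures independently. A fixture receives label $0$ with probability $1/2$ and label $\ell\in[L]$ with probability
$$q_\ell=\frac1{4L}+\frac{1-\lambda}4\lambda^{L-\ell}.$$
Otherwise it is unused. Both halves use the same labels, which form the auxiliary variable.

For a fixture $f$ with outcomes $Z_{ij},Z_{ji}$, put
$$\hat G_f=Z_{ij}e_i(e_j-e_i)^{\mathrm T}+Z_{ji}e_j(e_i-e_j)^{\mathrm T},\qquad G_f=\mathbb E\hat G_f .$$
Then $S=I+\frac1{2b}\sum_fG_f$. Treating score vectors as rows, define
$$\hat S_\ell=I+\frac1{2bq_\ell}\sum_{f\text{ labelled }\ell}\hat G_f,\qquad\hat x_\ell=\mathbf 1\hat S_1\cdots\hat S_\ell,$$
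$$X_{ij}=\frac2\kappa\sum_{g\text{ on }(i,j),\text{ labelled }0}\big((\hat x_{L,i}+\hat x_{L,j})Z_g-\hat x_{L,j}\big).$$
Let $S_\ell$ be the mean of $\hat S_\ell$ given the labels. By independence, $\hat x_\ell$ has conditional mean $x_\ell=\mathbf 1S_1\cdots S_\ell$. Hence $\mu=KMx_L$. Here $K$ is diagonal, and its $(i,j)$ coordinate is $2/\kappa$ times the number of fixtures on $\{i,j\}$ labelled $0$. In particular $\|K\|\le2$.

**Good labels.** Take $H_1$ to be $D^2\ge C_1\sqrt m/k$ with $C_1$ large. With probability at least $0.9$, the following all hold.

1. For every $\ell\in[L]$, each vertex meets at most $2bq_\ell$ fixtures labelled $\ell$.
2. For every $\ell\in[L]$, $\|S_\ell-S\|+\|\alpha S_\ell-\alpha\|_\infty\le C/L$.
3. $\sum_\ell\lambda^{L-\ell}\|\alpha S_\ell-\alpha\|\le C\sqrt{L/(bd)}\,\|M\alpha\|$.
4. Under $H_1$, $\|KM\alpha\|\ge\|M\alpha\|/2$.

Item 1 follows from Chernoff's bound, since $bq_\ell\ge cL^3$.

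For item 2, $S_\ell-S$ is a sum of independent centered matrices, and (F2) applies with $R,v\le CL/b$. The same bounds hold for each coordinate of $\alpha(S_\ell-S)$. A union bound gives deviations at most $CL/\sqrt b\le C/L$ with probability $1-o(1)$.

For item 3, note that $\alpha G_f=J_{ij}(e_j-e_i)^{\mathrm T}$. Hence $\mathbb E\|\alpha S_\ell-\alpha\|^2\le L\|J\|^2/(bd)$. By (1), $\|J\|\le2\|M\alpha\|$, and Markov's inequality applies.

For item 4, $\langle KM\alpha,M\alpha\rangle$ has mean $\|M\alpha\|^2$ and variance at most $C\|M\alpha\|^2/\kappa$. Chebyshev's inequality applies because $C_1$ is large.

Fix such labels from now on.

**Mean.** Each $S_\ell$ preserves the space of zero-sum row vectors. By (F1) and item 2, it contracts this space by the factor $\lambda$ in $\|\cdot\|_{1/\pi}$. We have
$$x_L-\alpha=(\mathbf 1-\alpha)S_1\cdots S_L+\sum_\ell(\alpha S_\ell-\alpha)S_{\ell+1}\cdots S_L .$$
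Item 3 and $\|KM\|\le2\sqrt{2d}$ therefore give
$$\|\mu-KM\alpha\|\le\frac C{nk^2}+C\sqrt{L/b}\,\|M\alpha\|.\tag{2}$$

**Covariance.** By item 1, $S_\ell$ is entrywise nonnegative. By item 2, $\alpha S_\ell\le(1+C/L)\alpha$. Since $\mathbf 1\le h\alpha$, it follows that $\|x_\ell\|_\infty\le C$ for all $\ell\le L$.

Let $a=\max_{0\le\ell\le L}\max_i\mathbb E\hat x_{\ell,i}^2$, and consider the martingale decomposition
$$\hat x_\ell-x_\ell=\sum_{l\le\ell}\hat x_{l-1}(\hat S_l-S_l)S_{l+1}\cdots S_\ell .$$
The vector $\hat x_{l-1}(\hat S_l-S_l)$ sums to zero. Its covariance is at most $\frac a2(2bq_l)^{-2}$ times the Laplacian of the fixtures labelled $l$. By item 1, this covariance has norm at most $a/(2bq_l)$. Consequently
$$\|\operatorname{cov}\hat x_\ell\|\le\frac{ha}{2b}\sum_{l\le\ell}\frac{\lambda^{2(\ell-l)}}{q_l}.$$
Using $q_l\ge1/(4L)$ gives $a\le C+CaL/b$, so $a\le C$. Using $q_l\ge c\lambda^{L-l}$ then gives $\|\operatorname{cov}\hat x_L\|\le C/b$.

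Given $\hat x_L$, the coordinates of $X$ are independent. Hence $\|\Sigma\|\le4a/\kappa+Cd/b\le C/k$, and $\|\Sigma\|_{\mathrm F}\le C\sqrt m/k$.

Under $H_0$ we have $M\alpha=0$. By (2) and item 4, Proposition 2 applies with $\tau=C\sqrt m/k$ once $C_1$ is large. ∎

### C. Proof of Theorem 1(b)

The previous construction needs logarithmically many independent batches. We now remove the bias by conditioning instead.

For a set $A$ of games, let $N^A\in\mathbb Z^n$ count each agent's wins in $A$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to fair-coin outcomes. Fix $s\in(0,1/2]$, to be chosen below, and define
$$R^A_{ij}=\sum_{g\in A\text{ on }(i,j)}\big(Z_g-\mathbb E_0[Z_g\mid N^A]\big),\qquad X=\frac1{s\kappa}\mathbb E_AR^A .$$
Here $\mathbb E_A$ averages over sets containing each game independently with probability $s$. There is no auxiliary variable.

For every $\theta$, the sum $\sum_{g\in A}(\nabla\theta)_gZ_g$ is a function of $N^A$. Thus all BTL models give the same conditional law of the outcomes given $N^A$. In particular, $\mu=0$ under $H_0$.

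Let $Q$ be the BTL model with scores $\alpha$, and put $u=w-\nabla\log\alpha$. Then $\|u\|_\infty\le C$ and $\|u\|\ge\Lambda\ge D/3$. Under $H_0$, $u=0$.

**Lemma 1 (Covariance).** $\|\Sigma\|_{\mathrm F}\le C\sqrt m/(k\sqrt s)+6\sqrt s\,\|u\|^2$.

**Lemma 2 (Mean).** *There is $c_*>0$, depending only on $h$ and $\delta$, such that $\|\mu\|\ge c_*\|u\|$ whenever $b\ge b_0(h,\xi,\delta,s)$.*

Choose $s$ with $6\sqrt s\le c_*^2/200$. This is possible because $c_*$ does not depend on $s$. Proposition 2 then applies with $\tau=C\sqrt m/k$ as soon as $D^2\ge C_1\sqrt m/k$, for large $C_1$. This proves Theorem 1(b). ∎

### D. Proofs of Lemmata

**1) Proof of Lemma 1.** Let $F_A$ be any function of the outcomes in $A$. Expand it in the orthonormal product basis under $P$. Its coefficient $\hat F_A(T)$ vanishes unless $T\subseteq A$. Cauchy-Schwarz gives $(\mathbb E_A\hat F_A(T))^2\le s^{|T|}\mathbb E_A\hat F_A(T)^2$. Summing over $T\ne\emptyset$ yields the variance drop inequality $\operatorname{var}(\mathbb E_AF_A)\le s\,\mathbb E_A\operatorname{var}(F_A)$; cf. [9]. Thus, for every $V\succeq0$ with $\|V\|_{\mathrm F}=1$,
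$$\operatorname{tr}(V\Sigma)\le\frac1{s\kappa^2}\mathbb E_A\mathbb E_P\langle R^A,VR^A\rangle.\tag{3}$$

Let $K_A$ be the diagonal matrix counting the games of $A$ on each ordered pair. Under $Q$, introduce a conditionally independent copy of the outcomes given $N^A$. Jensen's inequality, Cauchy-Schwarz and Hoeffding's lemma then give
$$\mathbb E_Qe^{\langle z,R^A\rangle}\le e^{\langle z,K_Az\rangle/2}.$$
Put $\eta_A=\|K_A^{1/2}VK_A^{1/2}\|_{\mathrm F}$. If $\eta_A=0$, the quadratic form in (3) vanishes. Otherwise, averaging over $z\sim\mathcal N(0,V/(2\eta_A))$ gives
$$\mathbb E_Q\exp\frac{\langle R^A,VR^A\rangle}{4\eta_A}\le\exp\frac{\operatorname{tr}(VK_A)}{2\eta_A}.$$
The divergence of $P$ from $Q$ on the games in $A$ is at most $\sum_{g\in A}u_g^2$. The variational formula for divergence therefore gives
$$\mathbb E_P\langle R^A,VR^A\rangle\le2\operatorname{tr}(VK_A)+4\eta_A\sum_{g\in A}u_g^2 .$$
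Finally,
$$\mathbb E_A\operatorname{tr}(VK_A)\le s\kappa\sqrt{2m},\qquad\mathbb E_A\eta_A^2\le2s\kappa^2,\qquad\mathbb E_A\Big(\sum_{g\in A}u_g^2\Big)^2\le(s\kappa\|u\|^2+C)^2 .$$
Substitute these into (3), use Cauchy-Schwarz, and maximize over $V$. ∎

**2) A Poincaré inequality.** Let $\rho$ be the Huber function, equal to $z^2/2$ for $|z|\le1$ and to $|z|-1/2$ otherwise. It is convex and satisfies $\rho(az)\le a^2\rho(z)$ for $a\ge1$. Hence, for every $\eta>0$,
$$\rho(z)\le(1+\eta)\rho(z')+(1+1/\eta)\rho(z-z').\tag{4}$$

Let $t\in[s/2,s]$, and let $A$ contain each game independently with probability $t$. Write $\zeta=(A,\sigma)$ for a set of games together with a vector in $\mathbb Z^n$. Let $x_v(\zeta)$ be the probability that $(A,N^A+e_v)=\zeta$. For a function $z(\zeta)\in\mathbb R^{\mathcal E}$, define
$$\mathcal D(z)=\sum_\zeta\sum_{g\notin A}\min\{x_i(\zeta),x_j(\zeta)\}\,\rho(z_g(\zeta)),$$
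where $i,j$ are the endpoints of $g$. Constants written $C_s$ may also depend on $s$.

**Lemma 3 (Poincaré Inequality).** *There exist a law $\nu$ for $\zeta$, under which $A$ has the distribution above, and sets $U(\zeta)\subseteq[n]$ with the following properties, uniformly in $t$.*

1. *$\max_v\nu(v\notin U)=o(1)$, and $x_v(\zeta)\ge\nu(\zeta)/2$ for $v\in U(\zeta)$.*
2. *If $\psi(\zeta)\in\mathbb R^n$ has median zero for every $\zeta$, then $b\,\mathbb E_\nu\sum_{v\in U}\rho(\psi_v)\le C_s\mathcal D(\nabla\psi)$.*

The proof is in the Appendix. Property 1 is needed at every vertex because $u$ may be concentrated on few edges.

**3) Proof of Lemma 2.** In this proof, constants written $c$ or $C$ depend only on $h$ and $\delta$.

*Step 1: conditional divergence.* Let $Z_A$ denote the outcomes in $A$, and put
$$\mathcal K(A)=\mathbb E_P\log\frac{\mathbb P_P(Z_A\mid N^A)}{\mathbb P_0(Z_A\mid N^A)}.$$
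With $Y=\sum_{g\in A}w_gZ_g$, the logarithm equals $Y-\log\mathbb E_0[e^Y\mid N^A]$. By Jensen's inequality it is at most $\langle w,R^A\rangle=\langle u,R^A\rangle$. Thus
$$s\kappa\langle u,\mu\rangle\ge\mathbb E_A\mathcal K(A).\tag{5}$$

*Step 2: adding one game.* Define $x^0_v$ like $x_v$, but for fair coins. Set $\psi_v=\log(x_v^0/x_v)-\log\alpha_v$ where $x_v>0$, and $\psi_v=0$ elsewhere. Then subtract a median from $\psi(\zeta)$ for each $\zeta$.

Let $g\notin A$ be a game on $(i,j)$. By the chain rule, $\mathcal K(A\cup g)-\mathcal K(A)$ is the expected divergence between the conditional laws of $Z_g$ given $N^{A\cup g}$ under $P$ and under $\mathbb P_0$.

Fix $\sigma$ with $x_i,x_j>0$. Given $N^{A\cup g}=\sigma$, these two laws are proportional to
$$(px_j,\ (1-p)x_i)\qquad\text{and}\qquad(p'x_j,\ (1-p')x_i),$$
where $p=p_g$ and $p'$ has log-odds $w_g-(u-\nabla\psi)_g$. Let $\lambda$ be the ratio of the total mass of the first vector to that of the second. Put $\Psi(a,a')=a\log(a/a')-a+a'\ge0$. The contribution of $(A,\sigma)$ to the expected divergence is
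$$x_j\Psi(p,\lambda p')+x_i\Psi(1-p,\lambda(1-p'))\ge\min\{x_i,x_j\}\big(\mathrm{kl}(p\|p')+\lambda-1-\log\lambda\big).$$
Here $\lambda-1-\log\lambda\ge0$. Also $\mathrm{kl}(p\|p')\ge c\rho((u-\nabla\psi)_g)$. Indeed, the divergence is convex in the log-odds of $p'$, with curvature at least $c$ within distance one of its minimum.

Write $A_t$ for the random set at rate $t$. Differentiating the product measure gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\mathcal K(A_t)=\frac1{1-t}\mathbb E\sum_{g\notin A_t}\big(\mathcal K(A_t\cup g)-\mathcal K(A_t)\big)\ge c\,\mathcal D(u-\nabla\psi).\tag{6}$$
Put $\Delta=\kappa\|u\|^2$. We will show that
$$\mathcal D(u-\nabla\psi)\ge c\Delta.\tag{7}$$
Since $\mathcal K\ge0$, integrating (6) over $[s/2,s]$ and using (5) then gives $\langle u,\mu\rangle\ge c_*\|u\|^2$. This implies the lemma.

*Step 3: a test vector.* By the mean value theorem and detailed balance for $Q$, we have $J_{ij}=a_{ij}u_{ij}-a_{ji}u_{ji}$ with $c\le a_{ij}\le C$. The vector
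$$J_{ij}+\tfrac12(a_{ij}+a_{ji})(u_{ij}+u_{ji})$$
is orthogonal to all gradients, because both $J$ and symmetric vectors are. Its inner product with $u$ is at least $\sum a_{ij}u_{ij}^2$. A small constant multiple $y$ of it therefore satisfies
$$\|y\|_\infty\le1,\qquad\|y\|\le\|u\|,\qquad\langle y,u\rangle-\|y\|^2/2\ge c_0\|u\|^2,$$
where $c_0$ depends only on $h$ and $\delta$.

*Step 4: proof of (7).* We may assume $\mathcal D(u-\nabla\psi)\le\Delta$. Then $\mathcal D(\nabla\psi)\le3\Delta$ by (4), and Lemma 3 gives
$$b\,\mathbb E_\nu\sum_{v\in U}\rho(\psi_v)\le C_s\Delta.\tag{8}$$
Fix $\Theta\ge1$. On $U$, let $\phi_v$ be $\psi_v$ clipped to $[-\Theta,\Theta]$. Off $U$, let $\phi_v=0$. For $v\in U$ we have $\phi_v^2\le2\Theta\rho(\psi_v)$, and $\rho(\psi_v)\ge\Theta/2$ if $v$ is clipped.

Let $\chi_g$ indicate that $g\notin A$ and that both endpoints of $g$ lie in $U$. When $\chi_g=1$, the number $(\nabla\phi)_g$ lies between $0$ and $(\nabla\psi)_g$. By convexity, clipping raises $\rho((u-\nabla\psi)_g)$ by at most $\rho(u_g)\le C$, and only if an endpoint is clipped. Use property 1 of Lemma 3, the bound (8), and $\rho(z)\ge y_gz-y_g^2/2$ to obtain
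$$2\mathcal D(u-\nabla\psi)\ge\mathbb E_\nu\sum_g\chi_g\Big(y_gu_g-\frac{y_g^2}2\Big)-\mathbb E_\nu\sum_g\chi_gy_g(\nabla\phi)_g-\frac{C_s\Delta}\Theta.\tag{9}$$
Uniformly in $g$, $\mathbb E_\nu\chi_g=1-t-o(1)$. The first term in (9) is therefore at least $(c_0/2-o(1))\Delta$.

Since $y$ is orthogonal to gradients, the second sum equals $\sum_v\phi_v\eta_v$, where $\eta_v=\sum_{g\ni v}\pm y_g(\chi_g-1+t)$. The indicators of $\{g\notin A\}$ are independent with mean $1-t$, and each differs from $\chi_g$ with probability $o(1)$. Hence
$$\mathbb E_\nu\eta_v^2\le(2+o(b))\sum_{g\ni v}y_g^2 .$$
By Cauchy-Schwarz and (8), the second term in (9) has absolute value at most $o(1)\sqrt\Theta\,\Delta$. Choosing first $\Theta$ and then $b$ large proves (7) with constant $c_0/8$. ∎

### E. Proof of Theorem 2

By Proposition 1, it suffices to treat $\Lambda$. Form three disjoint parts of the data, each with $k'=\lfloor k/3\rfloor$ games per ordered pair. Let $\ell=\max\{1,\lfloor\delta^2k'/4\rfloor\}$, and truncate the series for the log-odds:
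$$F(p)=2\sum_{l=0}^{\ell-1}\frac{(2p-1)^{2l+1}}{2l+1}.$$
Its degree is at most $k'$. Each part therefore gives an unbiased U-statistic $\hat F_{ij}$ for $F(p_{ij})$.

We have $|F|\le C$ on the complex disc of radius $\delta/2$ about any $p\in[\delta,1-\delta]$. The Hoeffding decomposition and Cauchy's estimates give
$$\operatorname{var}\hat F_{ij}=\sum_{l=1}^{2\ell-1}\Big(\frac{F^{(l)}(p_{ij})}{l!}\Big)^2\frac{(p_{ij}(1-p_{ij}))^l}{\binom{k'}l}\le C\sum_{l=1}^{2\ell-1}\Big(\frac l{\delta^2k'}\Big)^l\le\frac Ck.$$

Write the approximation error as a function of the log-odds, $\beta(w)=w-F(p)$. Then $\beta'(w)=(2p-1)^{2\ell}$. Extend $\beta$ continuously by constants outside the range allowed by Assumption 3. It is Lipschitz with constant $\vartheta=(1-2\delta)^{2\ell}\le e^{-ck}$.

Let $\Gamma$ be the orthogonal projection onto gradients, and apply $\beta$ entrywise. By contraction, the first part of the data determines a unique solution of
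$$\hat w=\Gamma\big(\hat F^{(1)}+\beta(\hat w)\big).$$
This part is the auxiliary variable. Define $X=(I-\Gamma)(\hat F^{(2)}+\beta(\hat w))$, and define $X'$ in the same way from the third part. Then $\|\Sigma\|_{\mathrm F}\le C\sqrt m/k$.

Put $z=w-\hat w$ and $z'=z-\beta(w)+\beta(\hat w)$. We have
$$\|z-z'\|\le\vartheta\|z\|,\qquad\|(I-\Gamma)z\|=\Lambda,\qquad(I-\Gamma)z'=\mu .$$
Moreover, $\Gamma z'=\Gamma(\mathbb E\hat F^{(1)}-\hat F^{(1)})$. Thus $\eta=\|\Gamma z'\|$ satisfies $\eta^2\le Cn/k$ with probability at least $0.9$.

The displayed relations give $|\|\mu\|-\Lambda|\le\vartheta\|z\|$ and $(1-\vartheta)\|z\|\le\eta+\min\{\Lambda,\|\mu\|\}$. Therefore
$$\|\mu\|\le\frac{\vartheta\eta}{1-\vartheta}\ \text{ under }H_0,\qquad\|\mu\|\ge(1-\vartheta)\Lambda-\vartheta\eta\ \text{ always}.$$
Proposition 2 applies with $\tau=C(\sqrt m+n\vartheta^2)/k$.

For skew-symmetric models, replace $\hat F_{ij}$ by $(\hat F_{ij}-\hat F_{ji})/2$. Since $\beta$ is odd, $X$ is then antisymmetric and orthogonal to gradients. This space has dimension $m-n+1$, so $\|\Sigma\|_{\mathrm F}\le C\sqrt{m-n+1}/k$. ∎

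## VI. Proofs of Lower Bounds

We use the standard mixture method [17]. Given priors on $H_0$ and $H_1$, the risk of every test is at least one minus the total variation distance between the two laws of the data.

### A. Proof of Theorem 3

Let $\mathcal H\subseteq\mathbb R^{\mathcal E}$ be the orthogonal complement of the gradients. Its dimension is $r=2m-n+1\ge m$. In the skew-symmetric case, take its antisymmetric subspace instead, so that $r=m-n+1$. We may assume $r\ge1$.

Let $z$ be a centered Gaussian vector in $\mathcal H$ with variance $\eta^2=10^{-3}/(k\sqrt r)$ in every direction. Then $\sum\mathbb Ez_{ij}^4\le3\eta^4r$, and $\mathbb P(\|z\|^2\le a\eta^2r)\le(ea)^{r/2}$ for $a<1$. Hence the event
$$\mathcal A=\{\|z\|_\infty\le1/4,\ \|z\|^2\ge10^{-5}\eta^2r\}$$
has probability at least $0.99$.

Under $H_0$, take fair coins. Under $H_1$, take $p_{ij}=\frac12+z_{ij}$, with $z$ conditioned on $\mathcal A$. Since $z$ is orthogonal to gradients, $S$ is doubly stochastic and $\pi$ is uniform. Since also $p_{ij}\in[1/4,3/4]$, all the imposed assumptions hold. Furthermore,
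$$9\Lambda^2\ge D^2=4\|z\|^2\ge c\sqrt r/k .$$

With $z'$ an independent copy of $z$, the $\chi^2$-divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big[\prod_{\mathcal E}(1+4z_{ij}z'_{ij})^k\ \Big|\ z,z'\in\mathcal A\Big]\le\frac{\mathbb Ee^{4k\langle z,z'\rangle}}{0.99^2}=\frac{(1-16k^2\eta^4)^{-r/2}}{0.99^2}<1.03 .$$
The total variation distance is below $0.1$. ∎

### B. Proof of Theorem 4

Let $q=2k+1$ and $y_l=(2l-q)/(8q)$ for $0\le l\le q$. Let $\nu_+$ and $\nu_-$ be the laws of $y_l$ when $l\sim\mathrm{Bin}(q,1/2)$ is conditioned to be odd and even, respectively. These laws are mirror images. For smooth $F$, the mean value theorem for finite differences gives
$$\mathbb E_{\nu_+}F-\mathbb E_{\nu_-}F=2(8q)^{-q}F^{(q)}(y^*)\quad\text{for some }|y^*|\le1/8 .$$
Thus their moments agree up to order $2k$.

The log-odds of $(1+y)/2$ is $w(y)=2\operatorname{artanh}y$. Since $q$ is odd, $w^{(q)}\ge2(q-1)!$. Hence $\mathbb E_{\nu_+}w=-\mathbb E_{\nu_-}w\ge e^{-Ck}$.

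Orient the cycle and draw an independent $y$ for each edge. With probability $1-1/k$, set $y=0$. Otherwise draw it from $(\nu_++\nu_-)/2$ under $H_0$, and from $\nu_+$ under $H_1$. Give the edge log-odds $w(y)$ in the forward direction and $-w(y)$ in the reverse direction. The likelihood on each edge is a polynomial of degree at most $2k$ in $y$. The two laws of the data are therefore identical.

The mean of $w(y)$ is $0$ under the first prior and some $a\ge e^{-Ck}$ under the second. Its variance is at most $0.07/k$ under both. Now add a common shift to the forward log-odds so that their average equals this mean exactly, preserving skew-symmetry. The probabilities remain in $[1/4,3/4]$. The first prior is now supported on BTL models, and under the second $\Lambda^2=2na^2$.

Shifting the log-odds of a game by $t$ costs at most $t^2/8$ in divergence. Here $\mathbb Et^2\le0.07/(nk)$ and there are $2nk$ games. By convexity and Pinsker's inequality, each law of the data moves by less than $0.1$ in total variation. The risk is therefore at least $0.8$. ∎

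## VII. Conclusion

The squared critical threshold for testing the BTL model has order $\sqrt m/(n^2k)$ in the setting of [1, Theorem 2]. Under dynamic range, this extends to bounded-degree expanders with constant $k$, and to all connected graphs with logarithmic $k$.

Some questions remain. We have not optimized the dependence on $h$, $\xi$ and $\delta$. We do not settle the case $kd<b_0$, or whether Assumption 3 is needed when $kd<(\log n)^4$. The statistics for Theorems 1(a) and 2 are computed by simple iterations, but we make no claim about the cost of computing the statistic for Theorem 1(b).

## Appendix: Proof of Lemma 3

Constants here may depend on $s$. We split the games into two independent layers. The first layer gives the inequality on most vertices. The second extends it to every vertex along random paths.

By treating positive and negative parts separately, we may assume that each $\psi(\zeta)$ is nonnegative and has at most $n/2$ nonzero entries. Write $\omega=(A,Z_A)$ and
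$$F_v(\omega)=\rho\big(\psi_v(A,N^A+e_v)\big).$$

### A. Two Layers

Assumptions 1 and 2 imply $\tilde\phi(\mathcal G)\ge2\xi d/h$. By Cheeger's inequality, the Laplacian $\mathcal L$ of the multigraph of fixtures has spectral gap at least $cb$.

Apply (F3) on $\mathbf 1^\perp$ to the vectors $\mathcal L^{-1/2}(e_i-e_j)$, one for each fixture. Their squared norms are at most $C/b\le1/50$. This splits the fixtures into two layers, each with Laplacian at least $\mathcal L/4$. With $\gamma=\xi/(6h)$, each layer satisfies
$$|\partial\mathcal S|\ge\gamma b|\mathcal S|\qquad\text{for }|\mathcal S|\le3n/4.\tag{10}$$
Write $A^1,A^2$ and $\omega^1,\omega^2$ for the restrictions to the layers. The two layers are independent.

### B. A Reference Law

Let $x^1_v$ be the law of $(A^1,N^{A^1}+e_v)$, and put $\nu^1=\frac1n\sum_vx_v^1$. Let $\nu$ be the law of $(A^1\cup A^2,\sigma^1+N^{A^2})$, where $(A^1,\sigma^1)\sim\nu^1$ is independent of $\omega^2$. Under $\nu$, the set $A$ has the required distribution.

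Fix a set $A^1$ and a layer-one game $g\notin A^1$ with endpoints $i,j$. By Pinsker's inequality, the squared $\ell^1$ distance between the laws of $N^{A^1}+e_i$ and $N^{A^1}+e_j$ is at most $C\,I(Z_g;N^{A^1\cup g})$, where $I$ is mutual information. Adding $g$ to $A^1$ convolves both laws with the same law, so it cannot increase their distance. Averaging over $A^1$ gives
$$\|x_i^1-x_j^1\|_1^2\le C\,\mathbb E_{A^1}\big[\mathbb 1\{g\in A^1\}\,I(Z_g;N^{A^1})\big].$$
The outcomes are independent, so $\sum_{g\in A^1}I(Z_g;N^{A^1})$ is at most the entropy of $N^{A^1}$. That entropy is at most $n\log(2b+1)$. Since there are at most $nb$ games,
$$\sum_g\|x_i^1-x_j^1\|_1\le Cn\sqrt{b\log b}.$$
Applying (10) to level sets shows that $\sum_v|z_v-\bar z|\le\frac Cb\sum_g|z_i-z_j|$ for every $z\in\mathbb R^n$ with average $\bar z$. Therefore
$$\sum_v\|x^1_v-\nu^1\|_1=o(n).\tag{11}$$

### C. The Inequality on Most Vertices

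Draw $\zeta^1=(A^1,\sigma^1)$ from $\nu^1$. Let $V_0$ be the set of vertices $v$ with $\nu^1/2\le x_v^1\le2\nu^1$ at $\zeta^1$. By (11), its complement has expected size $o(n)$.

Let $\mathcal F$ be the multigraph of layer-one games outside $A^1$ with both endpoints in $V_0$. Put
$$\eta=\max_{|\mathcal S|\le3n/4}\big(\gamma b|\mathcal S|-|\partial_{\mathcal F}\mathcal S|\big).$$
Since $t\le1/2$, (10) shows that the expected number of layer-one games outside $A^1$ crossing such a cut is at least $\gamma b|\mathcal S|$. By Hoeffding's lemma, the largest shortfall over the $2^n$ cuts has expectation at most $n\sqrt b$. Restricting to $V_0$ deletes at most $2b(n-|V_0|)$ games. Hence $\mathbb E\eta=o(bn)$.

Choose $B$ maximal under inclusion subject to $|B|\le3n/4$ and $|\partial_{\mathcal F}B|\le\gamma b|B|/2$. Then $|B|\le2\eta/(\gamma b)$. Set $U^1=[n]\setminus B$ if $|B|\le n/4$, and $U^1=\emptyset$ otherwise. The complement of $U^1$ has expected size $o(n)$.

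Let $\mathcal S\subseteq U^1$ with $|\mathcal S|\le n/2$. By maximality of $B$, the number of $\mathcal F$-edges from $\mathcal S$ to $U^1\setminus\mathcal S$ is at least
$$|\partial_{\mathcal F}(\mathcal S\cup B)|-|\partial_{\mathcal F}B|\ge\gamma b|\mathcal S|/2 .$$
In particular, $U^1\subseteq V_0$. Apply this bound to the level sets of $\rho(\psi)$, and then apply (4) with parameter $\gamma/8$:
$$\frac{\gamma b}2\sum_{v\in U^1}\rho(\psi_v)\le\sum_{g\in\mathcal F[U^1]}|\rho(\psi_i)-\rho(\psi_j)|\le\frac{\gamma b}4\sum_{v\in U^1}\rho(\psi_v)+C\sum_{g\in\mathcal F}\rho((\nabla\psi)_g).$$

Define $\mathcal R_1(\omega^1)=\{v:v\in U^1(A^1,N^{A^1}+e_v)\}$. By (11), its complement has expected size $o(n)$. Average the last display over $\zeta^1\sim\nu^1$ and $\omega^2$. On $V_0$ we may replace $\nu^1$ by $x_v^1$, or conversely, at the cost of a factor $2$. This gives
$$b\,\mathbb E\sum_{v\in\mathcal R_1}F_v\le C\mathcal D(\nabla\psi).\tag{12}$$

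### D. Random Paths in the Second Layer

Fix any $\mathcal R\subseteq[n]$ with $|\mathcal R|\ge n/2$. By (10) and the max-flow min-cut theorem, layer two carries a flow into $\mathcal R$ with net outflow $\gamma b$ at every vertex outside $\mathcal R$. Each fixture $f$ carries an amount $\varphi_f\le1$. We may take the flow to be acyclic, with nothing leaving $\mathcal R$. Orient its support, writing $f:i\to j$ for a fixture with tail $i$ and head $j$. For $v\notin\mathcal R$, the total outflow and inflow satisfy
$$\gamma b\le\mathrm{out}_v\le b,\qquad\mathrm{in}_v=\mathrm{out}_v-\gamma b\le(1-\gamma)\,\mathrm{out}_v .$$

Consider the walk that leaves $i$ along $f$ with probability $\varphi_f/\mathrm{out}_i$ and stops in $\mathcal R$. By induction, from any starting vertex, it is at $j\notin\mathcal R$ after $l$ steps with probability at most $(1-\gamma)^l\,\mathrm{out}_j/(\gamma b)$.

Step $l+1$ therefore uses any given fixture with probability at most $(1-\gamma)^l/(\gamma b)$. It enters any given vertex with probability at most $(1-\gamma)^l/\gamma$. Each family of probabilities sums to at most one. Adding their Euclidean norms over $l$ gives
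$$\sum_j\mathbb P(\text{walk enters }j)^2\le C,\qquad\sum_f\mathbb P(\text{walk uses }f)^2\le C/b.\tag{13}$$

Call random weights $\beta_f$ *admissible* if the following hold:

- $0\le\beta_f\le C$ and $\mathbb E\beta_f=1$.
- $\beta_f$ depends only on the fixtures with the same head as $f$.
- $\mathbb E\beta_f\beta_{f'}\le1+\epsilon$ for $f\ne f'$, where $\epsilon=o(1)$.

Let $W_v$ be the average, over the walk from $v$, of the product of the weights along the walk. For admissible weights,
$$\mathbb EW_v=1,\qquad\max_v\operatorname{var}W_v=o(1).\tag{14}$$
The first claim holds because the walk has distinct heads.

For the second, take two independent walks from $v$. If both enter $j$, put $z_j=\epsilon+C\,\mathbb 1\{\text{they enter by the same fixture}\}$. Otherwise put $z_j=0$. Independence across heads gives $\mathbb EW_v^2\le\mathbb E\prod_j(1+z_j)$. Expand the product, listing vertices in topological order. By the Markov property at successive common vertices and (13), the terms of order $l$ sum to at most $(C\epsilon+C/b)^l$. This proves (14).

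### E. Every Vertex Is Close to the Reference Law

Designate a first game in each layer-two fixture $f$. For an endpoint $i$ of $f$, consider the event that the first game is in $A$, the second is not, and $i$ lost the first. Let $\beta_{f,i}$ be the indicator of this event divided by its probability. Then $\beta_{f,i}\le C$.

Let $j$ be the other endpoint, and let $\omega^f$ be $\omega$ with the first game of $f$ reversed. For every function $\Phi$,
$$\mathbb E[\beta_{f,i}\Phi(\omega^f)]=\mathbb E[\beta_{f,j}\Phi(\omega)].\tag{15}$$
Moreover, when $\beta_{f,i}>0$,
$$N^A(\omega)+e_i=N^A(\omega^f)+e_j.\tag{16}$$

By (11), there is a deterministic set $\mathcal R$ of at least $n/2$ vertices on which $\|x_j^1-\nu^1\|_1=o(1)$ uniformly. Use the walk to this set. Both the tail weights $\beta_{f,i}$ and the head weights $\beta_{f,j}$ are admissible. Denote their path averages by $W_v$ and $W'_v$.

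Let $|\Phi|\le1$. Applying (15) and (16) along each path gives
$$\mathbb E\big[W_v\Phi(A,N^A+e_v)\big]=\mathbb E_{\text{walk}}\,\mathbb E\Big[\prod_{f\in\text{walk}}\beta_{f,\mathrm{head}(f)}\ \Phi(A,N^A+e_{\text{end}})\Big].$$
The weights depend only on layer two, and the walk ends in $\mathcal R$. Replacing $x^1_{\text{end}}$ by $\nu^1$ therefore changes the right side by $o(1)$. After this replacement, the path weights average to $W'_v$. By (14), both $W_v$ and $W'_v$ can be replaced by $1$ with error $o(1)$. Hence
$$\max_v\|x_v-\nu\|_1=o(1).\tag{17}$$

### F. Extending the Inequality to Every Vertex

We construct random weights $a_v\in[0,1]$, not depending on $\psi$, such that
$$\max_v\mathbb P(a_v<1/8)=o(1),\qquad b\sum_v\mathbb E[a_vF_v]\le C\mathcal D(\nabla\psi).\tag{18}$$
If $|\mathcal R_1|<n/2$, which has probability $o(1)$, set $a=0$. Otherwise condition on $\omega^1$ and use the flow to $\mathcal R=\mathcal R_1$.

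**Truncating the inflow.** For $f:i\to j$, let $O_f$ be the event
$$\sum_{f'\ne f\text{ into }j}\varphi_{f'}\beta_{f',j}\le\mathrm{in}_j+\gamma b/4 .$$
It is independent of the fixture $f$. By Chebyshev's inequality, its probability is at least $1-C/b$. Put $I_f=\mathbb 1_{O_f}/\mathbb P(O_f)$. The weights $\beta_{f,i}I_f$ are admissible.

If some $O_f$ with head $j$ occurs, then the full sum $\sum_{f'\text{ into }j}\varphi_{f'}\beta_{f',j}$ is at most $\mathrm{in}_j+\gamma b/4+C$. Thus, for large $b$ and every $\omega^2$,
$$\sum_{f\text{ into }j}\varphi_f\beta_{f,j}I_f\le\begin{cases}(1-\gamma/2)\,\mathrm{out}_j,&j\notin\mathcal R,\\2b,&j\in\mathcal R.\end{cases}\tag{19}$$

**The weights.** For $i\notin\mathcal R$, define
$$(\mathcal Tz)_i=\sum_{f:i\to j}\frac{\varphi_f}{\mathrm{out}_i}\beta_{f,i}I_f\,z_j .$$
The path averages of the weights $\beta_{f,i}I_f$ satisfy $W=\mathcal TW$ off $\mathcal R$ and $W=1$ on $\mathcal R$.

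Let $\lambda=1+\gamma/8$. Set $Y=1$ on $\mathcal R$, and define recursively
$$Y_i=\max\{W_i^2,\ (\mathcal TY)_i/\lambda\}\qquad(i\notin\mathcal R).$$
Put $a_i=W_i^2/Y_i\in[0,1]$, with $0/0=0$. Cauchy-Schwarz gives $W_i^2\le(\mathcal Ta)_i(\mathcal TY)_i$. Hence
$$a_i\le\lambda(\mathcal Ta)_i\qquad(i\notin\mathcal R).\tag{20}$$

The variables $W_j,Y_j,a_j$ depend only on fixtures whose heads are strict descendants of $j$. In particular, they do not depend on any fixture entering $j$. From the definition of $Y$,
$$(Y_i-2W_i)_+\le(W_i-1)^2+\lambda^{-1}\big(\mathcal T(Y-2W)_+\big)_i .$$
Taking expectations and maxima, and using (14), gives $\max_i\mathbb E(Y_i-2W_i)_+=o(1)$. So with probability $1-o(1)$ we have $W_i\ge1/2$ and $Y_i\le4W_i$. On this event $a_i\ge1/8$. This proves the first part of (18).

**The inequality.** Let $f:i\to j$. When $\beta_{f,i}>0$, (4) and (16) give
$$F_i(\omega)\le\lambda F_j(\omega^f)+C\rho(\psi_i-\psi_j),$$
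where $\psi$ is evaluated at $(A,N^A+e_i)$. Neither $I_f$ nor $a_j$ changes when $f$ is reversed. Thus (20) and (15) yield
$$\mathrm{out}_i\,\mathbb E[a_iF_i]\le\lambda^2\sum_{f:i\to j}\varphi_f\,\mathbb E[\beta_{f,j}I_fa_jF_j]+C\sum_{f:i\to j}\mathbb E[\beta_{f,i}\rho(\psi_i-\psi_j)].$$
Sum over $i\notin\mathcal R$ and apply (19). Since $\lambda^2(1-\gamma/2)\le e^{-\gamma/4}<1$, the terms with $j\notin\mathcal R$ can be absorbed on the left. We obtain
$$b\sum_v\mathbb E[a_vF_v]\le Cb\sum_{v\in\mathcal R}\mathbb EF_v+C\sum_f\sum_{i\in f}\mathbb E[\beta_{f,i}\rho(\psi_i-\psi_j)].$$
The last sum runs over all layer-two fixtures and both choices of the endpoint $i$, so its index set does not depend on the flow.

Now average over $\omega^1$. The first term on the right is bounded by (12). For the second, (15) and (16) show that the measure
$$\zeta\mapsto\mathbb E\big[\beta_{f,i}\,\mathbb 1\{(A,N^A+e_i)=\zeta\}\big]$$
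is unchanged when $i$ is replaced by $j$. It is therefore at most $C\min\{x_i,x_j\}$. On its support, the second game of $f$ lies outside $A$. The second term is thus at most $C\mathcal D(\nabla\psi)$, and (18) follows.

**Conclusion.** Define
$$\tilde x_v(\zeta)=\mathbb P\big(a_v\ge1/8,\ (A,N^A+e_v)=\zeta\big),\qquad U(\zeta)=\{v:\tilde x_v(\zeta)\ge\nu(\zeta)/2\}.$$
We have $\tilde x_v\le x_v$. By (17) and (18), $\nu(v\notin U)\le2\|\tilde x_v-\nu\|_1=o(1)$ uniformly in $v$. This is property 1. Finally,
$$\mathbb E_\nu\sum_{v\in U}\rho(\psi_v)\le16\sum_v\mathbb E[a_vF_v],$$
so (18) gives property 2. ∎
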